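# How Much Can Stable Information Hurt? Universal Risk Bounds for Causally-Invariant Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng et al. found that the invariant predictor using all stable variables can be less robust than one that discards some of them. We ask how large this loss can be in regression. Without restrictions it is unbounded, even for a Gaussian response. Under common modelling assumptions, we bound it by an absolute constant, in every domain and on graphs of any size.

Relative to the stable-blanket predictor, the risk grows by a factor of at most 4 when the response is log-concave and its stable children have monotone likelihood ratios. For an arbitrary response whose stable children measure one common feature in Gaussian noise, the optimal factor is 2. For a Gaussian response measured linearly, we determine the optimal factor of every causal graph. It depends only on a path parameter, the *depth*, and increases strictly from 1 to a limit of about 1.1973, the value of an optimal stopping problem. When the mutable variables alone set the signal-to-noise ratios, the last two bounds also hold against the min-max optimum over all predictors.

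## 1 Introduction

When some causal mechanisms vary across domains, one can intervene on their variables $X_M$ and predict with $f_{S'}=\mathbb E[Y\mid x_{S'},do(x_M)]$, where $S'$ is a subset of the stable set $S$ [3]. Zheng et al. [1] (see also [2]) proved that the whole set $S$ is min-max optimal if no stable child of $Y$ descends from a mutable child of $Y$. They also gave a binary example in which a stable variable raises the worst-case risk. They therefore search over subsets of $S$ whenever their criterion fails.

Related work likewise concerns whether a predictor is optimal. Subbaswamy et al. [4] showed that interventional predictors need not be min-max optimal, and that stable predictors have constant risk in linear Gaussian models. Kühne et al. [6] gave conditions for the worst-case optimality of the stable blanket [5], which discards all descendants of the mutable children of $Y$. They also showed that these descendants can carry substantial information. A practitioner thus knows that keeping them may help or hurt. To our knowledge, the size of the possible damage in regression has not been studied.

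**Example 1 (Selective testing).** Let $Y\sim\mathcal N(0,1)$ be the severity of a disease. A clinician who sees $Y$ chooses the intensity $W$ of a test, whose result is $X=WY+U$ with $U\sim\mathcal N(0,1)$. The choice of $W$ is mutable and the test is stable. Ignoring the test has risk 1. The invariant predictor $WX/(1+W^2)$ has conditional risk $(Y^2+W^2)/(1+W^2)^2$. The worst policy is $W^2=(1-2Y^2)_+$, with risk about $1.0786$. So the test can hurt, but only slightly.

We show that the damage stays small with arbitrarily many tests, each chosen in light of $Y$ and all earlier results, and on any other graph. The table lists the largest ratio between the risks of keeping and discarding the descendants.

| Stable children below a mutable child | Response | Largest ratio |
|---|---|---|
| unrestricted | Gaussian | $\infty$ |
| monotone likelihood ratio | log-concave | between $7/4$ and $4$ |
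| one feature of $Y$, Gaussian noise | arbitrary | exactly $2$ |
| linear in $Y$, Gaussian noise | Gaussian | exactly $C_\ell<6/5$ on every graph of depth $\ell$ |

The other mechanisms are unrestricted. The slopes and noise levels of the children may depend arbitrarily on their other parents. This dependence is absent from the linear models of [4], and it is what makes the last row nontrivial.

Our proofs draw on three known ideas. Monotone likelihood ratios produce supermartingales, as in one-sided sequential testing [7]. A martingale's drawdown obeys a classical $L^2$ bound (cf. [8]), and our extremal example stops at new extrema, as the Perkins embedding does [9]. Stopping problems with Brownian scaling can be solved by the methods of Shepp [10] and Pedersen and Peskir [11].

## 2 Problem Setup & Basic Assumptions

Let $G$ be a DAG on a real response $Y$ and real covariates, which are split into a stable set $S$ and a mutable set $M$. A *model* fixes the conditional law of $Y$ and of each stable variable given its parents. A *domain* $e$ chooses arbitrary conditional laws for the mutable variables. Each variable is generated from its parents and its own independent noise. We do not require faithfulness, so a mechanism may ignore some parents. Write
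$$R_e(f)=\mathbb E_e(Y-f(X))^2,\qquad h^*(S')=\sup_e R_e(f_{S'}).$$

**Notations.** Let $D$ consist of the mutable children of $Y$ and all their descendants, and let $N$ be the remaining covariates. Let $T$ be the set of stable children of $Y$ in $D$, and put $S_0=S\cap N$. The set $\{Y\}\cup N$ is closed under taking parents. The letters $U,U_i$ denote independent standard normal variables, with density $\varphi$ and distribution function $\Phi$.

Each stable child $X_i$ of $Y$ has a density $p_i(x_i\mid y,pa_i)$ with respect to a $\sigma$-finite measure, where $pa_i$ denotes its other parents. The predictors $f_{S_0}$ and $f_S$ are the means of
$$\pi_0(dy\mid x_N)\propto P(dy\mid pa(y))\prod_{i\in \mathrm{Ch}(Y)\cap N}p_i(x_i\mid y,pa_i),\qquad \pi(dy\mid x)\propto\pi_0(dy\mid x_N)\prod_{i\in T}p_i(x_i\mid y,pa_i).$$
In every domain, $\pi_0$ is the law of $Y$ given $X_N$, and $f_{S_0}$ is the stable-blanket predictor.

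**Assumption 2.1 (Well-defined Predictors).** Almost surely in every domain, $\pi_0$ has finite variance and $\pi$ is a probability law with finite mean.

**Definition 2.2 (Depth).** The depth $\ell=\ell(G)$ is the largest number of nodes of $T$ on one directed path.

The criterion of [1, Thm. 3.3] says exactly that $\ell=0$, in which case $f_S=f_{S_0}$. The *harm* of a model with $0<h^*(S_0)<\infty$ is $h^*(S)/h^*(S_0)$.

## 3 Methodology

Sec. 3.1 treats monotone mechanisms, and Secs. 3.2 and 3.3 give exact constants under Gaussian noise. Sec. 3.4 compares $f_S$ with the min-max optimum. Complete proofs are in the appendix.

### 3.1 Monotone Mechanisms

Call a model *monotone* if, for each $i\in T$ and each $pa_i$, the density $p(x\mid y)=p_i(x\mid y,pa_i)$ satisfies
$$p(x\mid y)\,p(x'\mid y')\ge p(x\mid y')\,p(x'\mid y)\qquad(x<x',\ y<y'),\tag{1}$$
possibly after reversing the order of $x$. This covers $X_i=g(Y,pa_i)+\text{noise}$ with $g$ monotone in $Y$ and log-concave noise. It also covers Bernoulli and Poisson children with monotone means.

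For a law $\nu$ and $Y'\sim\nu$, define
$$\psi^+(y)=\mathbb E[(Y'-y)^2\mid Y'\ge y],\quad \psi^-(y)=\mathbb E[(Y'-y)^2\mid Y'\le y],\quad \Psi(\nu)=\int(\psi^++\psi^-)\,d\nu .$$

**Theorem 3.1 (Monotone Models).**

1. In every monotone model and every domain, $R_e(f_S)\le\mathbb E_e\Psi(\pi_0(\cdot\mid X_N))$.
2. If, in addition, $\pi_0$ always has a log-concave density, then $R_e(f_S)\le4R_e(f_{S_0})$.
3. For every law $\nu$ of finite variance, the supremum of $h^*(S)$ over all DAGs and monotone models with $\pi_0=\nu$ lies in $[\Psi(\nu)/8,\Psi(\nu)]$.

**Proof Sketch:** A domain that sees $Y=y$ can bias $\pi$. However, if we condition $\pi$ on $[y,\infty)$ and reveal the children one at a time, the expectation of any nonnegative increasing function is a supermartingale. On average, neither side of $\pi$ can be pushed away from $y$.

Both hypotheses of part 2 are needed.

**Proposition 3.2.** On every DAG with $\ell\ge1$, the harm is unbounded over models with $\pi_0=\mathcal N(0,1)$, and some monotone model with uniform $\pi_0$ has harm at least $7/4$. Over all DAGs and monotone models, the harm is unbounded.

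### 3.2 Gaussian Noise with an Arbitrary Response

Call a model *single-feature* if there is one measurable function $\theta$ such that
$$X_i=b_i+a_i\,\theta(Y)+s_iU_i\qquad(i\in T),\tag{2}$$
where $a_i$, $b_i$ and $s_i>0$ are measurable functions of $pa_i$. Neither monotonicity nor log-concavity is required. Put $r_i=a_i/s_i$, and let $\tau=\sum_{i\in T}r_i^2$ be the total signal-to-noise ratio.

Let $\lambda\ge0$ be any constant with $\tau\ge\lambda$ everywhere. Write $\mathrm{mmse}_e(\lambda)$ for the Bayes risk, in domain $e$, of predicting $Y$ from $X_N$ and $\sqrt\lambda\,\theta(Y)+U$. The choice $\lambda=0$ is always allowed, and $\mathrm{mmse}_e(0)=R_e(f_{S_0})$.

**Theorem 3.3 (Factor Two).** In every single-feature model and every domain,
$$R_e(f_S)\le2\,\mathrm{mmse}_e(\lambda)\le 2R_e(f_{S_0}).$$
On every DAG with $\ell\ge1$, the supremum of the harm over single-feature models is 2.

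**Proof Sketch:** In every domain, $f_S$ is the value of one posterior-mean martingale at the random time $\tau$. This time may depend on $Y$, so we bound the largest error along the whole path.

### 3.3 The Exact Factor of Every Graph

Call a single-feature model *linear* if $\theta(y)=y$ and $\pi_0=\mathcal N(\mu(x_N),v(x_N))$ with $v>0$. The condition on $\pi_0$ holds if $Y$ is Gaussian given its parents and its children in $N$ also have the form (2). Define
$$P_qu(z)=q\,\mathbb E\,u\big(\sqrt q\,z+\sqrt{1-q}\,U\big),\qquad u_0(z)=z^2,\qquad u_{k+1}=\sup_{0<q\le1}P_qu_k,\qquad C_k=\mathbb E\,u_k(U).$$

**Theorem 3.4 (Depth Determines the Harm).** Let $G$ be any DAG, of depth $\ell$. In every linear model on $G$ and every domain,
$$R_e(f_S)\le C_\ell\,\mathrm{mmse}_e(\lambda)=C_\ell\,\mathbb E_e\frac{v}{1+\lambda v}\le C_\ell\, R_e(f_{S_0}).$$
The supremum of the harm over linear models on $G$ is exactly $C_\ell$.

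**Proof Sketch:** The children split into $\ell$ layers. The signal-to-noise ratios in a layer are fixed before its noise is drawn, which gives an $\ell$-stage control problem with value $C_\ell$. Conversely, one directed path can implement a nearly optimal policy, because the offsets $b_i$ can carry the history.

**Proposition 3.5 (The Constants).** Let $H(z)=\sum_{n\ge0}z^{2n}/(2n-1)!!$, and let $c\approx1.1503$ be the positive minimizer of $H(z)/z^2$. Then $C_0=1$, $C_1\approx1.0786$, and $C_k$ increases strictly to
$$C_\infty=4c\,\varphi(c)+2(1-\Phi(c))\approx1.1973<6/5 .$$

In particular, if $\lambda v\ge1/5$ everywhere, then keeping all stable variables is at least as good as the stable blanket in every domain, whatever the graph.

### 3.4 Comparison with the Min-max Optimum

**Corollary 3.6 (Value of the Subset Search).** In a single-feature model, suppose that $\tau$ is a function of the mutable variables in $D$ alone and attains its minimum. Then
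$$h^*(S)\le C\inf_g\sup_eR_e(g)\le C\min_{S'\subseteq S}h^*(S'),$$
where $g$ ranges over all measurable predictors. Here $C=2$ in general and $C=C_\ell$ for linear models of depth $\ell$, and neither constant can be lowered. If $\tau$ is constant, then $f_S$ is min-max optimal among all predictors.

## 4 Worked Examples

**Sequential testing.** Extend Example 1 to tests $X_j=W_jY+U_j$, $j\le\ell$, where the mutable $W_j$ has parents $Y,X_1,\dots,X_{j-1}$. This graph has depth $\ell$. Every policy in Appendix C.1 is a domain, so $h^*(S)=C_\ell$. The min-max risk is 1, because a domain can order no tests. Searching the $2^\ell$ subsets therefore gains a factor of less than $6/5$.

**The simulations of [1].** Settings 2 and 3 there violate the graphical criterion through $X_1=X_4+2.5\,Y+u_1$, where $X_4$ is mutable and $u_1$ is Gaussian. Here $\tau$ is constant, so $f_S$ is exactly min-max optimal in the population. The advantage reported for proper subsets must come from estimation error or from the finite set of test domains.

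## 5 Conclusion and Discussion

Stable information can hurt an invariant predictor. In the three classes studied here, the damage is bounded independently of the size of the graph and of the shift. In linear models it is determined by the depth, and the criterion of [1] is the case of depth zero.

**Limitations and Future Directions.** All results concern population predictors. The optimal constant in Thm. 3.1(2) is located only between $7/4$ and $4$. The comparison with the best subset needs the extra hypothesis of Cor. 3.6. Without it, our benchmark is the stable blanket.

## Appendix

**A construction used in the lower bounds.** Suppose $\ell\ge1$. Take a directed path through $\ell$ nodes of $T$, relabelled $X_1,\dots,X_\ell$, that starts at $X_1$ and ends at $X_\ell$. Extend it backwards to a mutable child $W$ of $Y$. By maximality it contains no further node of $T$.

Let every other node of the path copy its predecessor. For a mutable node this is a choice of domain. A stable node outside $T$ on this path is not a child of $Y$, so none of our assumptions restricts it. Let $Y$ ignore its parents, and let all unused covariates be independent standard normal noise.

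Then $X_1$ can read $W$, and $X_{j+1}$ can read $X_j$. Also $h^*(S_0)=\operatorname{Var}Y$, so one bad domain gives a lower bound on the harm.

## A Appendix for Sec. 3.1: Monotone Mechanisms

### A.1 Proof for Thm. 3.1

**Lemma A.1.** Let $p$ satisfy (1), let $\rho$ be a probability law on $[y,\infty)$, and let $g\ge0$ be bounded and nondecreasing. Put $\bar p(x)=\int p(x\mid u)\rho(du)$ and $\Gamma(x)=\int g(u)p(x\mid u)\rho(du)/\bar p(x)$, with $\Gamma=0$ where $\bar p=0$. Then $\int\Gamma(x)p(x\mid y)\,dx\le\int g\,d\rho$.

*Proof.* Discard the null set where $\bar p=\infty$. For $x<x'$ we claim that
$$\big(\Gamma(x')-\Gamma(x)\big)\big(p(x\mid y)\bar p(x')-p(x'\mid y)\bar p(x)\big)\ge0 .\tag{3}$$
The second factor is nonnegative by (1). If $\bar p(x')=0$, it must therefore vanish. If $\bar p(x)=0$, the first factor is nonnegative by definition. Otherwise the first factor, multiplied by $\bar p(x)\bar p(x')$, equals
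$$\iint_{u<u'}\big(g(u')-g(u)\big)\big(p(x\mid u)p(x'\mid u')-p(x\mid u')p(x'\mid u)\big)\rho(du)\rho(du')\ge0 .$$
The left side of (3) is symmetric in $x,x'$. Integrating over all pairs gives $\int\Gamma\,p(\cdot\mid y)\le\int\Gamma\bar p=\int g\,d\rho$. ∎

The lemma also holds when the order of $x$ is reversed.

**Part 1.** Fix a domain and condition on $X_N$ and $Y=y$. Almost surely $\pi_0([y,\infty))>0$. Generate $D$ in topological order. Multiply $\pi_0$ by the likelihoods of the first $k$ nodes of $T$, restrict to $[y,\infty)$, and normalize to obtain $\rho_k$. If the mass vanishes, set $\rho_k=0$ from then on.

Given all earlier variables, the next node of $T$ has density $p_i(\cdot\mid y,pa_i)$. By Lemma A.1, $\int g\,d\rho_k$ is a supermartingale. Let $g(u)$ increase to $(u-y)_+^2$. Since $\pi\le\rho_{|T|}$ on $[y,\infty)$,
$$\mathbb E_e\Big[\int(u-y)_+^2\,\pi(du\mid X)\ \Big|\ X_N,Y=y\Big]\le\psi^+(y).$$
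Reflection bounds the negative part by $\psi^-(y)$. Jensen's inequality gives $(f_S-y)^2\le\int(u-y)^2\pi(du\mid X)$, and averaging proves part 1.

**Part 2.** Let $\nu$ have a log-concave density. The survival function $\bar F$ of $Y'-y$ given $Y'\ge y$ is log-concave with $\bar F(0)=1$. Hence $\bar F(s+t)\le\bar F(s)\bar F(t)$. Integrating over $s,t\ge0$ gives $\psi^+(y)\le2\kappa(y)^2$, where $\kappa(y)=\mathbb E[Y'-y\mid Y'\ge y]$.

We now use the classical identity $\int\kappa^2d\nu=\operatorname{Var}\nu$. To verify it, center $\nu$, let $Q(s)$ be its upper $s$-quantile, and put $A(s)=s^{-1}\int_0^sQ$. Then $\kappa(Q(s))=A-Q$ and $(sA^2)'=Q^2-(A-Q)^2$. The function $sA^2$ vanishes at $s=1$, and tends to 0 as $s\to0$ by Cauchy–Schwarz. Integration proves the identity.

The same argument applies to $\psi^-$, so $\Psi(\nu)\le4\operatorname{Var}\nu$. Finally, $R_e(f_{S_0})=\mathbb E_e\operatorname{Var}\pi_0$.

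**Part 3.** The upper bound is part 1. For the lower bound, partition $\mathbb R$ into intervals $I_1<\dots<I_n$ with masses $p_j>0$ and conditional means $y_j$. Use the sequential-testing graph of Sec. 4 with $n$ binary tests. Each mutable parent selects a pair $(j,q)$. The test is then positive with probability 1 if $Y\in I_j\cup\dots\cup I_n$, and with probability $q$ otherwise. This model is monotone.

When $Y\in I_i$, the domain first runs the test $(i,0)$. It then runs $(j,q_j)$ for $j=n,n-1,\dots,i+1$, with $q_j=p_j/(p_i+\dots+p_j)$, until one of these is positive. The remaining tests use $q=1$.

By telescoping, the search stops at $j>i$ with probability $p_j/(p_i+\dots+p_n)$. In that case $\pi$ is supported on $I_i\cup\dots\cup I_j$ and gives $I_j$ the mass
$$\frac{p_j}{p_j+q_j(p_i+\dots+p_{j-1})}\ge\frac12 .$$
The likelihood is constant on each cell, so $f_S\ge(y_i+y_j)/2$. Given the cell of $Y$, the value $f_S$ is independent of $Y$. Therefore
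$$h^*(S)\ge\frac14\sum_{i<j}\frac{p_ip_j(y_j-y_i)^2}{p_i+\dots+p_n}.$$
Take dyadic partitions of growing intervals, add the two tails, and merge null cells into their neighbours. By Fatou's lemma, the lower limit of the right side is at least $\frac14\int\psi^+d\nu$. Reflection gives $\frac14\int\psi^-d\nu$, and one of the two is at least $\Psi(\nu)/8$. ∎

### A.2 Proof for Prop. 3.2

Let $Y\sim\mathcal N(0,1)$ and $b>2$. Split $[0,1]$ into intervals $I_j$ of mass at most $P(Y>b)$, and set $X_1=\mathbf 1\{Y\in I_W\text{ or }Y>b\}$. When $Y\in[0,1]$, let $W$ name its interval. On that event $f_S\ge b/2$, so the risk is unbounded as $b\to\infty$.

Next let $Y$ be uniform on $[0,1]$. Set $X_1=\mathbf 1\{Y\ge W\}$ if $W<1/2$, and $X_1=\mathbf 1\{Y\le W\}$ otherwise. In the domain $W=Y$, the absolute error is $\max(Y,1-Y)/2$. The risk is $7/48=\frac74\operatorname{Var}Y$.

Finally, take $\nu=(1-p)\,\mathrm{Unif}[0,\sqrt p]+p\,\delta_1$. Its variance is at most $2p$, while
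$$\Psi(\nu)\ge\int_0^{\sqrt p}\frac{p(1-\sqrt p)^2}{\nu([y,\infty))}\,\nu(dy)=p(1-\sqrt p)^2\log(1/p).$$
Apply Thm. 3.1(3) and let $p\to0$. ∎

## B Appendix for Sec. 3.2: Gaussian Noise

### B.1 Proof for Thm. 3.3: Upper Bound

**Layers.** Let $T_j$ contain the nodes of $T$ for which the largest number of $T$-nodes on a directed path ending there is $j$. Let $\mathcal G_0$ be generated by all noises except $(U_i)_{i\in T}$. Then $Y$ and $X_N$ are $\mathcal G_0$-measurable. Obtain $\mathcal G_j$ by adding the noises of $T_1,\dots,T_j$.

All $T$-ancestors of a node in $T_j$ lie in earlier layers, so its $r_i$ is $\mathcal G_{j-1}$-measurable. Put $\Delta_j=\sum_{T_j}r_i^2$ and $\xi_j=\sum_{T_j}r_iU_i$. Then
$$\Delta_j\text{ is }\mathcal G_{j-1}\text{-measurable},\qquad \xi_j\mid\mathcal G_{j-1}\sim\mathcal N(0,\Delta_j).\tag{4}$$

**Embedding.** Use independent Brownian bridges to join $0$ to $\xi_j$ over a time interval of length $\Delta_j$. Concatenate these $\ell$ pieces and append an independent Brownian motion. By (4), given the past, each piece is a Brownian motion run for a known time. Backward induction on $j$ shows that the resulting path $B$ is a Brownian motion independent of $\mathcal G_0$. By construction, $B_\tau=\sum_{T}r_iU_i$.

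Let $Z_t=t\theta(Y)+B_t$. By the Cameron–Martin formula,
$$m_t:=\mathbb E[Y\mid X_N,(Z_s)_{s\le t}]=\frac{\int y\,e^{\theta(y)Z_t-t\theta(y)^2/2}\,\pi_0(dy\mid X_N)}{\int e^{\theta(y)Z_t-t\theta(y)^2/2}\,\pi_0(dy\mid X_N)} .$$
This martingale is continuous for $t>0$, by dominated convergence. The likelihood of the nodes in (2) is proportional to $e^{\theta(y)Z_\tau-\tau\theta(y)^2/2}$. Hence
$$f_S(X)=m_\tau,\qquad \mathbb E_e(Y-m_\lambda)^2=\mathrm{mmse}_e(\lambda).\tag{5}$$

**Maximal inequality.** Let $w_0,\dots,w_n$ be a square-integrable martingale, and put $d_k=\max_{j\le k}w_j-w_k$. Then $d_{k+1}=(d_k-(w_{k+1}-w_k))_+$, so
$$\mathbb Ed_{k+1}^2\le\mathbb Ed_k^2+\mathbb E(w_{k+1}-w_k)^2 .$$
Thus $\mathbb Ed_n^2\le\mathbb E(w_n-w_0)^2$. Adding the same bound for $-w$ gives
$$\mathbb E\max_k(w_n-w_k)^2\le2\,\mathbb E(w_n-w_0)^2 .$$

Conditionally on $X_N$, apply this to $m_\lambda,m_{t_1},\dots,m_{t_k},Y$, where $\lambda<t_1<\dots<t_k$ are rational. Monotone convergence and continuity give
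$$\mathbb E_e\sup_{t\ge\lambda}(Y-m_t)^2\le2\,\mathrm{mmse}_e(\lambda).$$
Since $\tau\ge\lambda$, the bound follows from (5). ∎

### B.2 Proof for Thm. 3.3: Sharpness

Let $\omega_1,\dots,\omega_L$ be independent uniform signs. Let $w_0=0,\dots,w_L$ be their random walk, frozen once its maximum minus its minimum reaches $n$. For $0<\eta<1/2$, put $Y=w_L+\eta\sum_k2^{-k}\omega_k$. This value determines $\omega$, so we may define
$$\theta(Y)=\sum_k\delta^k\omega_k,\qquad X_1=\delta^{-|W|-1/2}\,\theta(Y)+U_1 .$$

Fix $W=k\in\{0,\dots,L\}$ and let $\delta\to0$. The gap between the means of $X_1$ under two sign sequences tends to 0 if their first $k$ signs agree, and to infinity otherwise. Hence $f_S\to\mathbb E[Y\mid\omega_1,\dots,\omega_k]$ boundedly.

Let the domain choose $k$ to maximize $|w_L-w_k|$, and then let $\eta\to0$. The ratio of its risk to $\operatorname{Var}Y$ tends to $\mathbb E\max_k(w_L-w_k)^2/\mathbb Ew_L^2$.

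The walk freezes at an endpoint of its range, so the numerator tends to $n^2$ as $L\to\infty$. The denominator tends to the expected freezing time. By gambler's ruin, increasing the range from $j-1$ to $j$ takes $j$ steps on average, so this time is $n(n+1)/2$. The ratio $2n/(n+1)$ tends to 2. ∎

## C Appendix for Sec. 3.3: The Exact Factor

### C.1 Proof for Thm. 3.4

Put $V_k(x,t)=u_k(x/\sqrt t)/t$. With $q=t/(t+\Delta)$, we have
$$\mathbb E\,V_k(x+\sqrt\Delta\,U,t+\Delta)=t^{-1}P_qu_k(x/\sqrt t)\le V_{k+1}(x,t).\tag{6}$$

**Upper bound.** Condition on $X_N$ and use the layers of Appendix B.1. Define
$$A_0=(Y-\mu)/\sqrt v,\quad t_0=1,\qquad A_j=A_{j-1}-\sqrt v\,\xi_j,\quad t_j=t_{j-1}+v\Delta_j .$$
Gaussian conjugacy gives $Y-f_S=\sqrt v\,A_\ell/t_\ell$. Also $A_0\sim\mathcal N(0,1)$ and $t_\ell\ge t^*:=1+\lambda v$.

Set $\bar V_k=V_k$ for $t\ge t^*$, and $\bar V_k(x,t)=\mathbb EV_k(x+\sqrt{t^*-t}\,U,t^*)$ for $t<t^*$. Then
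$$\mathbb E\,\bar V_k(x+\sqrt\Delta\,U,t+\Delta)\le\bar V_{k+1}(x,t).$$
For $t\ge t^*$ this is (6). For $t+\Delta\le t^*$ it follows from $V_k\le V_{k+1}$. Otherwise, split the Gaussian increment at time $t^*$ and apply (6) to the second part.

By (4), $\bar V_{\ell-j}(A_j,t_j)$ is therefore a supermartingale, and
$$\mathbb E[A_\ell^2/t_\ell^2\mid X_N]\le\mathbb E\,\bar V_\ell(U,1)=\mathbb E\,V_\ell(\sqrt{t^*}\,U,t^*)=C_\ell/t^* .$$
Multiply by $v$ and average over $X_N$.

**A nearly optimal policy.** Let $Y\sim\mathcal N(0,1)$ and $\eta>0$. Appendix C.2 shows that $P_qu_k(z)$ is jointly continuous in $(q,z)$. So there are step functions $q_j:\mathbb R\to(0,1]$, each with a locally finite set of jumps, such that
$$P_{q_j(z)}u_{\ell-j}(z)\ge u_{\ell-j+1}(z)-\eta .$$
Starting from $(A_0,t_0)=(Y,1)$, put $z_{j-1}=A_{j-1}/\sqrt{t_{j-1}}$ and
$$r_j=\sqrt{t_{j-1}\big(1/q_j(z_{j-1})-1\big)},\qquad A_j=A_{j-1}-r_jU_j,\qquad t_j=t_{j-1}+r_j^2 .$$
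The identity in (6), together with $t_j\ge1$, gives $\mathbb E[A_\ell^2/t_\ell^2]\ge C_\ell-\ell\eta$.

Let $O_j=r_jY+U_j$. Since $A_j=t_jY-\sum_{i\le j}r_iO_i$, we can write $r_j=\gamma_j(Y,O_1,\dots,O_{j-1})$. Each $z_j$ is atomless, because given the past it either equals $z_{j-1}$ or is a nondegenerate Gaussian. It therefore avoids the jumps almost surely. By induction, each $\gamma_j$ is almost surely constant near its realized argument.

**Realizing the policy on $G$.** Use the common path construction with $W=Y$. For $\varepsilon>0$, set
$$X_j=b_j+\varepsilon\tilde O_j,\qquad \tilde O_j=\tilde r_jY+U_j .$$
Here the integer $b_j$ encodes, through a fixed bijection $\mathbb Z^j\to\mathbb Z$, a list intended to be
$$\big(\lfloor Y/\varepsilon\rfloor,\lfloor\tilde O_1/\varepsilon\rfloor,\dots,\lfloor\tilde O_{j-1}/\varepsilon\rfloor\big),$$
and $\tilde r_j$ is $\gamma_j$ evaluated at $\varepsilon$ times this list.

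The first list is computed from $W$. Each later node splits $X_{j-1}$ into its nearest integer and a remainder. It decodes the integer and appends $\lfloor\text{remainder}/\varepsilon^2\rfloor$. This yields the intended list whenever all earlier $|\varepsilon\tilde O_i|<1/2$. In all cases $b_j$ and $\tilde r_j$ are functions of a parent other than $Y$, so the model is linear.

For almost every $(Y,U_1,\dots,U_\ell)$ and all sufficiently small $\varepsilon$, induction on $j$ shows that decoding succeeds and $\tilde r_j=r_j$. Then $Y-f_S=A_\ell/t_\ell$. Fatou's lemma gives $\liminf_{\varepsilon\to0}R_e(f_S)\ge C_\ell-\ell\eta$. Let $\eta\to0$. ∎

### C.2 Proof for Prop. 3.5

**The boundary.** As a function of $w=z^2$, the ratio $H(z)/z^2$ is strictly convex and diverges at both ends. Its minimizer solves
$$w^{-2}=\sum_{n\ge2}\frac{(n-1)w^{n-2}}{(2n-1)!!}.$$
At $w=1.15^2$, the left side exceeds $0.5717$ and the right side is below $0.5712$. Hence $c>1.15$.

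Define $u_\infty(z)=c^2H(z)/H(c)$ for $|z|\le c$, and $u_\infty(z)=z^2$ otherwise. This function is $C^1$ and piecewise $C^2$, and it strictly exceeds $z^2$ on $(-c,c)$. The series gives $H''-zH'=2H$. Thus $u_\infty''-zu_\infty'-2u_\infty$ is zero on $(-c,c)$ and equals $2-4z^2<0$ outside.

**Upper bound.** Let $d\zeta_s=-\zeta_s\,ds+\sqrt2\,dB_s$. For $q=e^{-2s}$, we have $P_qu(z)=\mathbb E_z[e^{-2s}u(\zeta_s)]$. By Itô's formula, $e^{-2s}u_\infty(\zeta_s)$ is a nonnegative local supermartingale. So $P_qu_\infty\le u_\infty$, and by induction
$$u_k\le u_{k+1}\le u_\infty\le z^2+c^2 .$$
Dominated convergence and induction show that $P_qu_k(z)$ is jointly continuous on $[0,1]\times\mathbb R$. Hence $u_{k+1}$ is continuous, and its defining supremum is a maximum over $[0,1]$.

**Convergence.** The limit $\bar u=\lim u_k$ satisfies $\bar u\ge z^2$ and $P_q\bar u\le\bar u$. Start $\zeta$ at $|z|<c$, let $\sigma$ be its hitting time of $\pm c$, and put $\sigma_h=h\lceil\sigma/h\rceil$. Discrete optional stopping gives $\bar u(z)\ge\mathbb E_z[e^{-2\sigma_h}\zeta_{\sigma_h}^2]$. By Fatou's lemma as $h\to0$,
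$$\bar u(z)\ge c^2\,\mathbb E_ze^{-2\sigma}=c^2H(z)/H(c).$$
The equality holds because $e^{-2s}H(\zeta_s)$ is a bounded martingale up to $\sigma$. Thus $\bar u=u_\infty$.

**Strictness.** By induction, $u_k<u_\infty$ on $(-c,c)$. In the inductive step, a maximizing $q\in\{0,1\}$ is immediate. For $0<q<1$, the Gaussian kernel charges $(-c,c)$, so $P_qu_k<P_qu_\infty\le u_\infty$. If $u_{k+1}=u_k$, the sequence would stay constant and could not converge to $u_\infty$. Continuity now gives $C_{k+1}>C_k$.

**Values.** Since $(\varphi H')'=2\varphi H$ and $u_\infty'(c)=2c$, we have $\int_{-c}^cu_\infty\varphi=2c\varphi(c)$. Adding $\int_{|z|>c}z^2\varphi=2c\varphi(c)+2(1-\Phi(c))$ gives $C_\infty$. The formula decreases in $c$ for $c^2>1/2$ and is below $1.198$ at $c=1.15$, so $C_\infty<6/5$.

Finally, maximizing $q-q^2(1-z^2)$ gives $u_1(z)=1/(4(1-z^2))$ for $z^2\le1/2$, and $u_1(z)=z^2$ otherwise. Integrating against $\varphi$ gives $C_1$. ∎

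## D Appendix for Sec. 3.4: Proof for Cor. 3.6

Let $\lambda=\min\tau$. Given a domain $e$, form $e'$ by fixing the mutable variables in $D$ at a minimizer. This does not change the law of $(Y,X_N)$.

In $e'$, no mutable mechanism uses $Y$, so $f_S$ is the Bayes predictor. Since $\tau=\lambda$ there, (5) shows that its risk is $\mathrm{mmse}_e(\lambda)$. Consequently,
$$\inf_g\sup_eR_e(g)\ge\sup_e\mathrm{mmse}_e(\lambda).$$
Thms. 3.3 and 3.4 give the stated bounds. If $\tau$ is constant, (5) gives $R_e(f_S)=\mathrm{mmse}_e(\lambda)$ in every domain, so $f_S$ is min-max optimal.

The models of Appendix B.2 on the three nodes $Y,W,X_1$ satisfy the hypothesis and have harm tending to 2. The sequential-testing model of Sec. 4 satisfies it and has harm $C_\ell$. Since $\min_{S'}h^*(S')\le h^*(S_0)$, neither constant can be lowered. ∎
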